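# RATE-OPTIMAL SEPARATION OF VARYING EFFECTS FROM DENSE CONSTANT EFFECTS UNDER GAUSSIAN DESIGN, WITH OR WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Methods that sort regression coefficients into varying, constant and zero ones usually begin by estimating all of them. They therefore need smooth coefficients and, in high dimensions, few nonzero ones. We show that the varying coefficients can be identified exactly when no such estimate is available. The $p$ covariates are assumed centered Gaussian and independent of the index and the error. Their covariance matrix is unknown, with eigenvalues between known positive constants, and a bound on the scale of signal and noise together is known. The errors need no moments, and all constant effects may be nonzero. For $\log n\le p\le e^{cn}$, a polynomial-time procedure recovers the varying coefficients whenever each has variance, in units of that scale, at least a constant times

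$$\frac{\log p}{n}+\min\Big\{\Big(\frac{\sqrt{\log p}}{n}\Big)^{4r/(4r+d)},\ \sqrt{\frac{\log p}{n}}\Big\}.$$

Here $d$ is the dimension of the index and $r$ is an unknown Hölder order below a fixed maximum. The last term suffices without any smoothness. No procedure achieves a better rate, even with independent covariates, normal errors and a single nonzero coefficient. A second step finds the nonzero constant effects if they are all at least of the optimal order $\sqrt{\log p/n}$. When $p\gg n^2$, that step is impossible without a further condition, and separation itself becomes impossible if the covariance matrix may depend on the index.

*Key words and phrases:* Dense nuisance parameter, forward-backward selection, heavy tails, minimax rate, Stein's identity, varying coefficient model.

## 1. Introduction

Let $(Y_i,X_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,U)$, where

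$$Y=\alpha_0(U)+X^T\alpha(U)+e. \tag{1.1}$$

Here $X\in\mathbb R^p$ contains the covariates, $U\in[0,1]^d$ is the index, and $\alpha_0$ and $\alpha=(\alpha_1,\dots,\alpha_p)^T$ are unknown functions. This is the varying coefficient model of Hastie and Tibshirani (1993). Its structure is described by two subsets of $\{1,\dots,p\}$,

$$\mathcal V=\{k:\operatorname{Var}\alpha_k(U)>0\},\qquad \mathcal C=\{k\notin\mathcal V:E\alpha_k(U)\ne0\}.$$

Building on work such as Xia, Zhang, and Tong (2004), Tang, Wang, Zhu, and Song (2012) proposed a procedure that finds both sets, in mean and in quantile regression. It first separates varying from constant effects and then selects among the constant ones. Their theory concerns fixed $p$ and fixed coefficient functions of smoothness above $3/2$. They remark that reversing the two steps changes nothing asymptotically, but works less well in practice.

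Three questions remain. How small can a variation be and still be found? Is smoothness needed to find it? Must the constant effects be estimable before the varying ones can be identified?

Structure identification has been developed further, largely in high dimensions, by Cheng et al. (2014), Li, Ke, and Zhang (2015), Honda, Ing, and Wu (2019), and Lu et al. (2026). Klopp and Pensky (2015) give minimax estimation rates. As far as we know, the guarantees in this literature all rest on estimating the model, and so require smooth coefficients of which few are nonzero.

Each question also has a partial answer elsewhere. Testing is known to be easier than estimation (Fan, Zhang, and Zhang (2001)). For groups of $q$ parameters, selection at the squared signal level $(\sqrt{q\log p}+\log p)/n$ is possible in sequence models (Ingster and Stepanova (2014), Butucea et al. (2023)). With correlated covariates, the group Lasso guarantee of Lounici et al. (2011) needs the larger level $(q+\log p)/n$ and a coherence condition.

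Irregular variation of a coefficient shows up as heteroscedasticity (Breusch and Pagan (1979)). Hermann and Holzmann (2024) use this for selection in sparse random coefficient models. Ramesh, Murthy, and Tyagi (2021) use it to recover the common support of random vectors from isotropic measurements. Finally, dense common effects can be bypassed when comparing treatment arms (Tian et al. (2014)), samples (Gao and Wang (2022)), or segments between change points (Cho, Kley, and Li (2024)).

We answer the three questions together for centered Gaussian covariates that are independent of $(U,e)$, the type of design in the simulations of Tang et al. (2012). The covariance matrix is unknown and need only be well conditioned, and signal strength is measured against a known bound on the scale of the response. In this setting we prove the following.

1. One polynomial-time procedure recovers $\mathcal V$ at the rate displayed in the abstract. It needs no sparsity of the constant effects or of the precision matrix, no incoherence condition, no error moments, and no knowledge of the smoothness below a fixed maximum.
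2. For $\log n\le p\le e^{cn}$ this rate is optimal. Up to a constant, the full problem is no harder than locating one varying coefficient when everything else is known.
3. The two steps are not interchangeable. When $p\gg n^2$, it can be impossible to tell whether a given constant effect is zero or of order one, although $\mathcal V$ can still be recovered at the optimal rate.

The main difficulty is that the varying coefficients are, in general, too weak or too rough to be estimated, yet each contaminates the others through unknown correlations. We estimate only how much variation a set of covariates explains. We then show that a forward-backward search that moves many covariates at once ends exactly at $\mathcal V$.

Section 2 describes the procedure, and Section 3 states the theorems and discusses their assumptions. The proofs are in the Appendix.

## 2. The Proposed Selection Method

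### 2.1. A criterion that cancels the constant effects

The construction uses conditions A1 and A2 of Section 3. Thus $X\sim N(0,\Gamma)$ is independent of $(U,e)$, and $\sigma$ bounds the scale of the response. We divide $Y$ by $\sigma$ and take $\sigma=1$.

Let $w(U)=E(\cos Y\mid U)$. Differentiating the Gaussian characteristic function once and twice gives

$$\begin{aligned}
E(X\sin Y\mid U)&=w(U)\,\Gamma\alpha(U),\\
E\{(\Gamma-XX^T)\cos Y\mid U\}&=w(U)\,\Gamma\alpha(U)\alpha(U)^T\Gamma .
\end{aligned}\tag{2.1}$$

These are Stein identities of the kind used for dimension reduction by Li (1992). By A2, and because $e^{-1/2}(3\cos1-1)/4>1/11$,

$$w(U)=e^{-\alpha(U)^T\Gamma\alpha(U)/2}\,E[\cos\{\alpha_0(U)+e\}\mid U]\in[1/11,\,1]. \tag{2.2}$$

Put $\bar\alpha=E\{w(U)\alpha(U)\}/Ew(U)$ and $\nu=\Gamma\bar\alpha$. The vector $\alpha(U)-\bar\alpha$ vanishes outside $\mathcal V$, so subtracting $\nu$ from $\Gamma\alpha(U)$ removes all constant effects. Each coordinate of $\nu$ can be estimated without inverting $\Gamma$.

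Take disjoint subsamples $I_1,I_2,I_3$ of size $m=\lfloor n/3\rfloor$, and let

$$H=\frac1m\sum_{i\in I_1}X_iX_i^T,\qquad
\hat\nu=\frac{\sum_{i\in I_2}X_i\sin Y_i}{\sum_{i\in I_2}\cos Y_i},\qquad
\tilde H=\frac1m\sum_{i\in I_3}X_iX_i^T ,$$

with $\hat\nu=0$ if its denominator vanishes. For $i\in I_3$ define

$$\begin{aligned}
Z_i&=X_i\sin Y_i-\hat\nu\cos Y_i,\\
W_i&=(\tilde H-X_iX_i^T+\hat\nu\hat\nu^T)\cos Y_i-(X_i\hat\nu^T+\hat\nu X_i^T)\sin Y_i .
\end{aligned}$$

Fix a degree $\hbar\ge0$. For $j\ge 0$, let $\mathcal F_j$ be the space of functions that are polynomials of degree at most $\hbar$ on each dyadic cube of side $2^{-j}$, and let $q_j=\dim\mathcal F_j$. Let $\Pi^{(j)}$ be the orthogonal projection of $\mathbb R^m$ onto $\{(f(U_i))_{i\in I_3}:f\in\mathcal F_j\}$. We use the resolutions $\mathcal J=\{j:q_j\le m\}\cup\{\infty\}$, where $\Pi^{(\infty)}$ is the identity and $q_\infty=m$. Set

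$$\hat G_j=\frac1m\Big(\sum_{i\ne i'}\Pi^{(j)}_{ii'}Z_iZ_{i'}^T+\sum_i\Pi^{(j)}_{ii}W_i\Big), \tag{2.3}$$

with sums over $I_3$. The first sum detects variation shared by observations with nearby indices. The second detects the extra dispersion that variation causes within a single observation.

For a symmetric matrix $\hat G$, a penalty $\lambda$, and a set $M$ of at most $m$ covariates, define

$$\hat F(M)=\operatorname{tr}(H_{MM}^{-1}\hat G_{MM}),\qquad J(M)=\hat F(M)-\lambda|M|, \tag{2.4}$$

with $\hat F(\emptyset)=0$. For $\hat G=\hat G_j$, the quantity $\hat F(M)$ measures the variation at resolution $j$ that is explained by the covariates in $M$. The matrix $\hat G_j$ is generally indefinite, so maximizing $J$ is not a least squares problem.

### 2.2. Computational algorithm

Let $B$ be a set of covariates that must be kept, and let $\bar s$ be a size limit. The routine $\operatorname{Search}(\hat G,\lambda,B)$ starts from $M=B$ and repeats the following at most $\bar s$ times.

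1. List the $k\notin M$ in decreasing order of $\hat F(M\cup\{k\})$. List the $k\in M\setminus B$ in decreasing order of $\hat F(M\setminus\{k\})$.
2. Form all sets of size at most $\bar s$ that arise from $M$ by adding an initial segment of the first list or deleting an initial segment of the second.
3. If the largest value of $J$ among these sets exceeds $J(M)$, move to a set that attains it. Otherwise stop.

The procedure has two steps.

*Step* 1. For each $j\in\mathcal J$ compute $M_j=\operatorname{Search}(\hat G_j,\lambda_j,\emptyset)$. Call a set *complete* if at no resolution can its criterion $J$ be increased by adding one covariate. Let $\hat{\mathcal V}$ be a smallest complete set among the $M_j$, or the empty set if there is none.

*Step* 2. Let $\hat{\mathcal C}=\operatorname{Search}(\hat\nu\hat\nu^T,\lambda_*,\hat{\mathcal V})\setminus\hat{\mathcal V}$.

The number of arithmetic operations is polynomial in $n$ and $p$.

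**Remark 1.** For sparse least squares, forward-backward search was analyzed by Zhang (2011), and exchanges of several covariates at once by Zhu et al. (2020). Here the batches have a statistical purpose. If the current set differs from $\mathcal V$ in $t$ places, a union bound over such sets is too crude to control one covariate's score. It does control the average of about $t$ scores at the optimal level. This lets us reuse the same data at every move without losing a logarithmic factor.

### 2.3. Selection of tuning parameters

Choose a confidence parameter $\ell\ge\log(3p\log n)$, and set

$$\bar s=\Big\lfloor\frac{m}{64\ell}\Big\rfloor,\qquad
\lambda_j=C_0\,\frac{\sqrt{q_j\ell}+\ell}{n},\qquad
\lambda_*=C_0\,\frac{\ell}{n}. \tag{2.5}$$

The constant $C_0$ depends only on the eigenvalue bound in A1. We have not tried to optimize it. The resolution is chosen by the completeness rule in Step 1.

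## 3. Theoretical Properties

For $r>0$ let $r'=\lceil r\rceil-1$. The class $\mathcal H(r,L)$ consists of the functions on $[0,1]^d$ whose partial derivatives of order $r'$ are Hölder with exponent $r-r'$ and constant $L$. By convention, $\mathcal H(r,\infty)$ contains all measurable functions. We use the following conditions, in which $\kappa\ge1$ and $\sigma>0$ are known.

A1. $X\sim N(0,\Gamma)$ is independent of $(U,e)$, and the eigenvalues of $\Gamma$ lie in $[\kappa^{-1},\kappa]$.

A2. $\alpha(u)^T\Gamma\alpha(u)\le\sigma^2$ for all $u$, and $P(|\alpha_0(U)+e|\le\sigma\mid U)\ge3/4$ almost surely.

A3. $\alpha_k/\sigma\in\mathcal H(r,L)$ for $k=1,\dots,p$, for some $0<r\le\hbar+1$ and $1\le L\le\infty$.

The law of $U$ is arbitrary, the intercept need not be smooth, and the error law may depend on $U$. Under A1, the slope $\alpha(U)$ is shared by every conditional quantile of $Y$, and by the conditional mean if it exists. The results therefore apply to both kinds of regression.

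Define

$$\psi_n(\ell)=\frac{\ell}{n}+\min\Big\{L^{2d/(4r+d)}\Big(\frac{\sqrt\ell}{n}\Big)^{4r/(4r+d)},\ \sqrt{\frac{\ell}{n}}\Big\}. \tag{3.1}$$

**Theorem 1.** *There are positive constants $c_0,C_0$, depending only on $\kappa$, and $C_1$, depending only on $\kappa,d,\hbar$, with the following property. Suppose that* A1–A3 *hold, that $n\ge3$ and $\log(3p\log n)\le\ell\le c_0n$, and that*

$$\operatorname{Var}\alpha_k(U)\ge C_1\sigma^2\psi_n(\ell)\quad\text{for all }k\in\mathcal V. \tag{3.2}$$

(a) *Then $P(\hat{\mathcal V}=\mathcal V)\ge1-e^{-\ell}$.*

(b) *If also $\{E\alpha_k(U)\}^2\ge C_1\sigma^2\ell/n$ for all $k\in\mathcal C$, then $P(\hat{\mathcal V}=\mathcal V,\ \hat{\mathcal C}=\mathcal C)\ge1-e^{-\ell}$.*

**Theorem 2.** *Let $2\le p\le e^n$. Consider the models satisfying* A1–A3 *in which $\Gamma=I$, $U$ is uniform, $\alpha_0=0$, $e\sim N(0,\sigma^2/4)$ is independent of $U$, and exactly one of $\alpha_1,\dots,\alpha_p$ is nonzero. There is $c_1>0$, depending only on $r$ and $d$, such that the following hold for all estimators $\tilde{\mathcal V}$ and $\tilde{\mathcal C}$.*

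(a) *In one such model the nonzero coefficient has variance at least $c_1\sigma^2\psi_n(\log p)$, and $P(\tilde{\mathcal V}=\mathcal V)\le p^{-1/4}$.*

(b) *In one such model the nonzero coefficient is a constant with square at least $c_1\sigma^2\log p/n$, and $P(\tilde{\mathcal C}=\mathcal C)\le p^{-1/4}$.*

If $p\ge\max(2,\log n)$, we may take $\ell=4\log p$. The two theorems then determine both signal thresholds up to constants, provided $\log p\le c_0n/4$.

The threshold for separation can be far below the estimation error. For example, let $d=1$ and $r=2$, with $L$ fixed and $p$ a power of $n$. Then (3.1) is $n^{-8/9}$ up to logarithms, while the optimal squared estimation error is $n^{-4/5}$ (Stone (1982)).

Whatever the smoothness, a standard deviation of order $\sigma(\log p/n)^{1/4}$ suffices. At that level the proof shows that the search with $j=\infty$ already returns $\mathcal V$, and this search does not use the $U_i$ at all. For polynomially growing $p$, the change of regime occurs at $r=d/4$. A similar elbow appears in the specification testing problem of Guerre and Lavergne (2002).

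The last theorem shows why three of our restrictions are present.

**Theorem 3.** *Let $p\ge8n^2$ and $\kappa\ge4$, and let $U$ be uniform.*

(a) *Among the models satisfying* A1 *and* A2 *with $\mathcal V=\emptyset$, every test of $\alpha_1=0$ against $\alpha_1=\sigma/10$ has maximal error probabilities that sum to at least $1-2n/\sqrt p$.*

(b) *Suppose that $X$ given $(U,e)$ may be $N\{0,\Gamma(U)\}$, where $\Gamma(\cdot)$ is infinitely differentiable and obeys the bounds in* A1 *and* A2 *at each $u$. Then the same bound holds for testing $\mathcal V=\emptyset$ against $\alpha(u)=(\sigma u_1/10,0,\dots,0)^T$.*

(c) *Suppose that $e=0$ in the models of Theorem 2*(a)*, but that the coefficients other than the varying one may be nonzero constants. Then its conclusion still holds, with a smaller $c_1$ and the probability bound $\lfloor p/2\rfloor^{-1/4}+2n/\sqrt p$.*

Part (a) is a version of known impossibility results for dense regression with unknown covariance; see Cai and Guo (2017) and Verzelen and Gassiat (2018). Together with Theorem 1(a), it shows that separation can succeed where selection cannot. Part (b) shows that independence of $X$ and $U$ cannot simply be dropped when the constant effects are dense. Part (c) shows that $\sigma$ cannot in general be replaced by the noise level alone.

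**Remark 2.** We impose no separate sparsity condition, but A1, A2 and (3.2) imply $|\mathcal V|\le\kappa/\{C_1\psi_n(\ell)\}$. If $s$ varying coefficients each have variance of order $\sigma^2/s$, then $n\gtrsim s^2\ell$ observations suffice without smoothness. The extra condition in Theorem 1(b) implies $|\mathcal C|\le\kappa n/(C_1\ell)$. In Theorem 1(a), every constant effect may be nonzero.

**Remark 3.** Theorem 1 does not contain the results of Tang et al. (2012), who allow other designs and errors whose law depends on $X$. The smoothness-free rate needs some restriction of both kinds.

To see this, let $\alpha_1$ be a constant times independent random signs on cells so small that, with high probability, no two $U_i$ share a cell. Its contribution then looks like symmetric noise whose scale depends on the first covariate. If that covariate takes only the values $\pm1$, it looks like independent noise. We do not determine the rate for smooth coefficients under non-Gaussian designs.

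## Appendix

Throughout, $\sigma=1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between lines. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For $z\in\mathbb R^m$, put $\|z\|_m^2=m^{-1}\|z\|^2$.

### A.1. Some useful lemmas

Let $Q_M$ be the $p\times p$ matrix equal to $H_{MM}^{-1}$ on $M\times M$ and zero elsewhere, so that $\hat F(M)=\operatorname{tr}(Q_M\hat G)$. Call a pair $(M,T)$ *admissible* if $T\neq\emptyset$, $|M\cup T|\le\bar s$, and $T$ is either disjoint from $M$ or contained in $M$. For such a pair define

$$A(M,T)=Q_{M\cup T}-Q_{M\setminus T},\qquad A^+(M,T)=\sum_{k\in T}A(M,\{k\}).$$

The first two lemmas are deterministic. They assume, for some $K\ge1$, that

$$\text{the eigenvalues of }H_{MM}\text{ lie in }[K^{-1},K]\text{ whenever }|M|\le\bar s. \tag{A.1}$$

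The first is a form of the approximate submodularity used by Das and Kempe (2011).

**Lemma A.1.** Suppose (A.1) holds. For an admissible pair $(M,T)$,

$$0\preceq K^{-2}A^+(M,T)\preceq A(M,T)\preceq K^2A^+(M,T). \tag{A.2}$$

Both matrices have rank at most $|T|$ and norm at most $K^3$, and both vanish outside the rows and columns in $M\cup T$. Moreover, for $N\subset N'$ with $|N'|\le\bar s$, $k\in N'$ and $g\in\mathbb R^p$,

$$\|(Q_{N'}-Q_N)g\|^2\le K\,g^T(Q_{N'}-Q_N)g,\qquad g^TA(N',\{k\})g\le K\,(Q_{N'}g)_k^2. \tag{A.3}$$

**Proof.** Let $T=N'\setminus N$, and let $\Sigma$ be the Schur complement of $H_{NN}$ in $H_{N'N'}$. Its eigenvalues lie in $[K^{-1},K]$. With $z=g-HQ_Ng$ and $\beta=Q_{N'}g$, block inversion gives

$$g^T(Q_{N'}-Q_N)g=z_T^T\Sigma^{-1}z_T=\beta_T^T\Sigma\beta_T .$$

When $T$ is added to $M$, the vector $z$ is the same for $T$ and for each of its elements. When $T$ is deleted from $M$, the same is true of $\beta$. This proves (A.2), the rank bound, and the second part of (A.3). The remaining bounds follow from $0\preceq Q_{N'}-Q_N\preceq KI$. ∎

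**Lemma A.2.** Suppose (A.1) holds and $\bar s\ge1$. Let $G\succeq0$, let $\hat G$ be symmetric, and let $B\subset S$. Write

$$F(M)=\operatorname{tr}(Q_MG),\qquad \Delta(M,T)=\operatorname{tr}\{A(M,T)G\}.$$

Let $\eta>0$, $\lambda\ge10^4K^8\eta$ and $\Lambda\ge10^4K^8\lambda$. Assume the following.

(i) $|S|\le\bar s/5$, and $F(M)\le\lambda\bar s/5$ whenever $|M|\le\bar s$.

(ii) $\Delta(S,\{k\})\le\eta$ for $k\notin S$, and $\Delta(S,\{k\})\ge\Lambda$ for $k\in S\setminus B$.

(iii) For every admissible $(M,T)$, both $A=A(M,T)$ and $A=A^+(M,T)$ satisfy

$$|\operatorname{tr}\{A(\hat G-G)\}|\le\tfrac12\operatorname{tr}(AG)+\eta\,(|M\triangle S|+|T|).$$

Then $\operatorname{Search}(\hat G,\lambda,B)=S$. Furthermore, if $B\subset M$, $|M|\le|S|$ and $M\ne S$, then $J(M)$ can be increased by adding one covariate.

**Proof.** Define $\Delta^+$ in the same way from $A^+$, and put hats on $\Delta$ and $\Delta^+$ when $\hat G$ replaces $G$.

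*A basic inequality.* Let $M\supset B$ satisfy $M\neq S$ and $|M|+|S|\le\bar s$. Put

$$a=|S\setminus M|,\quad f=|M\setminus S|,\quad R=F(M\cup S)-F(M),\quad \Xi=R+K^2\eta f .$$

By (A.2) and (ii), $F(M\cup S)-F(S)\le K^2\eta f$. Let $\Theta_N=Q_NG^{1/2}$. Compare both $\Theta_M$ and $\Theta_S$ with $\Theta_{M\cup S}$, using the first part of (A.3) on each column. This gives $\|\Theta_M-\Theta_S\|_F^2\le2K\Xi$.

The rows of $\Theta_M-\Theta_S$ indexed by $S\setminus M$ are those of $-\Theta_S$. The rows indexed by $M\setminus S$ are those of $\Theta_M$. The second part of (A.3) and (ii) therefore yield

$$\Lambda a+\Delta^+(M,M\setminus S)\le2K^2\Xi, \tag{A.4}$$

where an empty sum is zero. We next show that some move from $M$ increases $J$ by at least $\lambda/2$.

*Case 1: $\Xi\le\lambda f/(40K^4)$.* By (A.4), $a\le f$, so that $f\ge1$, and $\Delta^+(M,M\setminus S)\le\lambda f/(20K^2)$. Let $T$ consist of the first $f$ covariates on the deletion list. Then $\hat\Delta^+(M,T)\le\hat\Delta^+(M,M\setminus S)$. For both pairs the additive error in (iii) is at most $\varepsilon=3\eta f$. Hence

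$$\Delta^+(M,T)\le3\Delta^+(M,M\setminus S)+4\varepsilon .$$

By (iii) and (A.2),

$$\hat\Delta(M,T)\le\tfrac32K^2\Delta^+(M,T)+\varepsilon\le\frac{\lambda f}{4}+21K^2\eta f\le\frac{\lambda f}{2}.$$

Deleting $T$ thus increases $J$ by at least $\lambda f/2$.

*Case 2: $\Xi>\lambda f/(40K^4)$.* Together with (A.4), this gives $a+f\le42K^4\Xi/\lambda$. Therefore $\eta(a+f)\le0.0042\,\Xi/K^4$. In particular $R\ge\Xi/2>0$, and so $a\ge1$.

Let $T$ consist of the first $a$ covariates on the addition list. Then $\hat\Delta^+(M,T)\ge\hat\Delta^+(M,S\setminus M)$. The additive error in (iii) is now at most $\varepsilon=2\eta(a+f)$. Hence

$$\Delta^+(M,T)\ge\tfrac13\Delta^+(M,S\setminus M)-\tfrac43\varepsilon\ge\frac{R}{3K^2}-\tfrac43\varepsilon .$$

Using (iii), (A.2) and then (A.4),

$$\hat\Delta(M,T)\ge\frac{R}{6K^4}-2\varepsilon\ge\frac{\Xi}{16K^4}\ge\frac{\Lambda a}{32K^6}\ge2\lambda a .$$

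Adding $T$ thus increases $J$ by at least $\lambda a$.

*The path of the search.* For a visited set $M\ne B$, apply (i) and (iii) to the pair $(B,M\setminus B)$:

$$0\le J(M)-J(B)\le\tfrac{3}{10}\lambda\bar s+\eta|S|-(\lambda-\eta)|M\setminus B| .$$

It follows that $|M\setminus B|\le\bar s/2$, so that $|M|+|S|\le\bar s$. It also follows that $J(M)-J(B)<\lambda\bar s/2$. The two cases therefore apply at every visited set other than $S$, and the search reaches $S$ in fewer than $\bar s$ moves.

The search stops at $S$. Indeed, adding a set $T$ raises $\hat F$ by at most $(\tfrac32K^2+1)\eta|T|<\lambda|T|$. Deleting $T\subset S\setminus B$ lowers $\hat F$ by at least $\{\Lambda/(2K^2)-\eta\}|T|>\lambda|T|$.

*The last assertion.* If $|M|\le|S|$ and $M\ne S$, then $a\ge\max(f,1)$. By (A.4), $R\ge\{\Lambda/(2K^2)-K^2\eta\}a$. Consequently

$$\hat\Delta^+(M,S\setminus M)\ge\frac{R}{2K^2}-3\eta a>\lambda a ,$$

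and one of the $a$ summands on the left exceeds $\lambda$. ∎

We now identify the matrix that $\hat G_j$ estimates. Fix $j$, and write $\Pi=\Pi^{(j)}$ and $q=q_j$. For $i\in I_3$ put $w_i=w(U_i)$ and $g_i=\Gamma\alpha(U_i)-\hat\nu$. With $D=\operatorname{diag}(w_i)$, define

$$\Omega=D\Pi D+\operatorname{diag}\{\Pi_{ii}w_i(1-w_i)\},\qquad G_j=\frac1m\sum_{i,i'}\Omega_{ii'}\,g_ig_{i'}^T .$$

By (2.2),

$$0\preceq D\Pi D\preceq\Omega\preceq D\preceq I. \tag{A.5}$$

In particular $G_j\succeq0$. This would fail in general without the second sum in (2.3).

**Lemma A.3.** Suppose A1 and A2 hold. Condition on the subsamples $I_1,I_2$ and on $(U_i)_{i\in I_3}$. Let $A\succeq0$ be a fixed matrix of rank at most $t$, where $t\ge1$, with $\|A\|\le C$ and $\hat\nu^TA\hat\nu\le C$. Then, for $x>0$, with conditional probability at least $1-8e^{-x}$,

$$|\operatorname{tr}\{A(\hat G_j-G_j)\}|\le\tfrac12\operatorname{tr}(AG_j)+C\,\frac{\sqrt{qtx}+x}{m}.$$

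**Proof.** Write $A=PP^T$ with $P\in\mathbb R^{p\times t}$. Put $h_i=w_iP^Tg_i$ and $\zeta_i=P^TZ_i-h_i$. Then $\|h_i\|\le C$, and the $\zeta_i$ are independent and centered by (2.1). Since $|v^TP^TZ_i|\le|v^TP^TX_i|+C\|v\|$, we have

$$Ee^{v^T\zeta_i}\le e^{C\|v\|^2}\quad\text{for all }v. \tag{A.6}$$

Let $W_i^0$ be $W_i$ with $\Gamma$ in place of $\tilde H$. By (2.1), $EW_i^0=w_ig_ig_i^T$. Put $\chi_i=X_i^TAX_i-\operatorname{tr}(A\Gamma)$. Then $m\operatorname{tr}\{A(\hat G_j-G_j)\}$ is the sum of

$$\begin{aligned}
T_1&=\sum_{i\ne i'}\Pi_{ii'}\zeta_i^T\zeta_{i'}, &
T_2&=2\sum_{i\ne i'}\Pi_{ii'}\zeta_i^Th_{i'},\\
T_3&=\sum_i\Pi_{ii}\operatorname{tr}\{A(W_i^0-EW_i^0)\}, &
T_4&=\Big(\frac1m\sum_i\Pi_{ii}\cos Y_i\Big)\sum_i\chi_i .
\end{aligned}$$

We use the following form of Chernoff's bound. If $Ee^{\theta T}\le e^{C\theta^2v}$ for $|\theta|\le c$, then $|T|\le C(\sqrt{vx}+x)$ with probability at least $1-2e^{-x}$.

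For $T_1$ we follow the decoupling argument of Rudelson and Vershynin (2013). For a uniformly random subset $N$ of $I_3$,

$$T_1=4E_N\sum_{i\in N,\,i'\notin N}\Pi_{ii'}\zeta_i^T\zeta_{i'} .$$

For fixed $N$ the sum has the form $\zeta^T\Phi\zeta'$. Here $\zeta$ and $\zeta'$ are independent vectors satisfying (A.6), $\|\Phi\|\le1$, and $\|\Phi\|_F^2\le qt$. With an independent standard normal vector $\gamma$, and for $|\theta|\le c$,

$$Ee^{4\theta\zeta^T\Phi\zeta'}\le Ee^{C\theta^2\|\Phi\zeta'\|^2}
=Ee^{\sqrt{2C}\,\theta\,\gamma^T\Phi\zeta'}\le Ee^{C'\theta^2\|\Phi^T\gamma\|^2}\le e^{C''\theta^2qt}.$$

Jensen's inequality transfers this bound to $Ee^{\theta T_1}$.

For $T_2$, (A.5) gives

$$\sum_i\Big\|\sum_{i'\ne i}\Pi_{ii'}h_{i'}\Big\|^2
\le2\sum_{i,i'}\Pi_{ii'}h_i^Th_{i'}+2\sum_i\Pi_{ii}^2\|h_i\|^2
\le2m\operatorname{tr}(AG_j)+Cq .$$

By (A.6), with probability at least $1-2e^{-x}$,

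$$|T_2|\le C\sqrt{x\{m\operatorname{tr}(AG_j)+q\}}\le\tfrac m2\operatorname{tr}(AG_j)+C(\sqrt{qx}+x).$$

For $T_3$, the Gaussian quadratic form $\chi_i$ satisfies $Ee^{\theta\chi_i}\le e^{C\theta^2t}$ for $|\theta|\le c$. Whenever $|R|\le|R'|$, symmetrization gives

$$Ee^{\theta(R-ER)}\le E\cosh(2\theta R)\le E\cosh(2\theta R').$$

The variable $\operatorname{tr}(AW_i^0)$ is a sum of three terms, bounded in absolute value by $|\chi_i|$, $\hat\nu^TA\hat\nu$ and $2|\hat\nu^TAX_i|$. By Hölder's inequality, its centered moment generating function is at most $e^{C\theta^2t}$ for $|\theta|\le c$. Since $0\le\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}\le q$, we obtain $Ee^{\theta T_3}\le e^{C\theta^2qt}$.

Finally, $|T_4|\le(q/m)|\sum_i\chi_i|\le C(q/m)(\sqrt{mtx}+x)$ with probability at least $1-2e^{-x}$. Because $q\le m$, the four bounds prove the lemma. ∎

**Lemma A.4.** Suppose A1 and A2 hold, $n\ge3$, and $\log(3p\log n)\le\ell\le c_0n$ with $c_0$ small enough. Let $S$ be a fixed set with $|S|<\bar s$. Let $b_1,\dots,b_m$ be fixed vectors supported on $S$, with norms at most $2\sqrt\kappa$. With probability at least $1-e^{-\ell}/5$, both of the following hold.

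(i) Condition (A.1) holds with $K=4\kappa$, and $\|\hat\nu_N\|\le C$ whenever $|N|\le\bar s$.

(ii) For every $k$ we can write $A(S,\{k\})=a_ka_k^T$ and $a_k^T\Gamma b_i=\pi_kb_{ik}+\epsilon_{ik}$, where

$$\pi_k\ge c,\qquad \frac1m\sum_i\epsilon_{ik}^2+\{a_k^T(\hat\nu-\nu)\}^2\le\frac{C\ell}{n}.$$

**Proof.** For $t\le m$, the singular values of an $m\times t$ standard Gaussian matrix lie within $\sqrt t+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001, Theorem II.13)). Take $x=\sqrt m/4$ and apply this to the whitened covariates in each set of size $\min(\bar s,p)$. There are at most $p^{\bar s}\le e^{m/64}$ such sets. Thus (A.1) fails with probability at most $2e^{-m/64}$.

Regress the $k$th covariate on those in $S\setminus\{k\}$. Let $\gamma_k\in\mathbb R^p$ and $\tau_k^2$ be the population coefficient vector and residual variance. Let $\hat\gamma_k$ and $\hat\tau_k^2$ be their analogues computed from $H$. If $\delta_k$ is the $k$th unit vector, block inversion shows that we can take

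$$a_k=(\delta_k-\hat\gamma_k)/\hat\tau_k .$$

Since $b_i$ is supported on $S$, we have $(\delta_k-\gamma_k)^T\Gamma b_i=\tau_k^2b_{ik}$. Hence the decomposition in (ii) holds with

$$\pi_k=\tau_k^2/\hat\tau_k,\qquad \epsilon_{ik}=-(\hat\gamma_k-\gamma_k)^T\Gamma b_i/\hat\tau_k .$$

Under (A.1), $\hat\tau_k^2\in[K^{-1},K]$, $\|a_k\|^2\le K$ and $\pi_k\ge c$.

Given the covariates in $S\setminus\{k\}$, the vector $\hat\gamma_k-\gamma_k$ is $N(0,\tau_k^2Q_{S\setminus\{k\}}/m)$. Therefore $m^{-1}\sum_i\{(\hat\gamma_k-\gamma_k)^T\Gamma b_i\}^2$ is a nonnegative Gaussian quadratic form with conditional mean at most $C\|Q_{S\setminus\{k\}}\|/m$. Such a form exceeds $x$ times its mean with probability at most $\sqrt2e^{-x/4}$. Taking $x=C\ell$ and a union bound over $k$ controls the $\epsilon_{ik}$.

Finally,

$$\hat\nu-\nu=\frac{m^{-1}\sum_{i\in I_2}(X_i\sin Y_i-\nu\cos Y_i)}{m^{-1}\sum_{i\in I_2}\cos Y_i}.$$

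By (2.2) and Hoeffding's inequality, the denominator exceeds $1/22$ except with probability $e^{-cm}$. The summands in the numerator are centered by (2.1), and they are sub-Gaussian because $\|\nu\|\le\sqrt\kappa$.

Condition on $I_1$ and apply a union bound to the $2p$ vectors $v\in\{\delta_k,a_k:k\le p\}$. This gives $|v^T(\hat\nu-\nu)|\le C\|v\|\sqrt{\ell/m}$ for all of them. It proves the rest of (ii), and it yields $\|\hat\nu_N\|\le\sqrt\kappa+C\sqrt{\bar s\ell/m}\le C$. For large $C$ and small $c_0$, the failure probabilities sum to at most $e^{-\ell}/5$. ∎

### A.2. The proof of Theorem 1 in four steps

Take $K=4\kappa$, and take $c_0$ so small that $\bar s\ge\max(1,cn/\ell)$. Since $\|\alpha(u)\|^2\le\kappa$, condition (3.2) gives $|\mathcal V|\le\kappa n/(C_1\ell)\le\bar s/10$ for large $C_1$.

The vectors $b_i=\alpha(U_i)-\bar\alpha$, $i\in I_3$, are almost surely supported on $\mathcal V$ and have norms at most $2\sqrt\kappa$. They are independent of the first two subsamples. We work on the event of Lemma A.4 for these vectors and $S=\mathcal V$.

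**(I) The noise condition holds at every resolution.** The matrices $A(M,T)$ and $A^+(M,T)$ depend only on $I_1$. By Lemma A.1, they satisfy the hypotheses of Lemma A.3 whenever Lemma A.4(i) holds.

At most $(2p)^t$ admissible pairs have $|M\triangle\mathcal V|+|T|=t$. Also, $2p\le e^\ell$ and $|\mathcal J|\le2\log n\le e^\ell$. Apply Lemma A.3 with $x=Ct\ell$, and sum the failure probabilities over the pairs, over $t\ge1$ and over $j$. Outside an event of probability $e^{-\ell}/5$, condition (iii) of Lemma A.2 then holds for every $(\hat G_j,G_j)$, with $S=\mathcal V$ and

$$\eta_j=C_*\,\frac{\sqrt{q_j\ell}+\ell}{n}.$$

Here $C_*$ depends only on $\kappa$.

**(II) The set $\mathcal V$ is complete.** Since $g_i=\Gamma b_i+\nu-\hat\nu$, Lemma A.4(ii) shows that the vector $z^{(k)}=(a_k^Tg_i)_{i\in I_3}$ satisfies

$$\|z^{(k)}-\pi_kb^{(k)}\|_m^2\le C\ell/n,\qquad\text{where } b^{(k)}=(b_{ik})_{i\in I_3}. \tag{A.7}$$

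Write $\Delta_j$ for $\Delta$ computed from $G_j$. By (A.5),

$$\|\Pi^{(j)}Dz^{(k)}\|_m^2\le\Delta_j(\mathcal V,\{k\})\le\|z^{(k)}\|_m^2 . \tag{A.8}$$

If $k\notin\mathcal V$, then $b^{(k)}=0$. After enlarging $C_*$, we get $\Delta_j(\mathcal V,\{k\})\le\eta_j$ for every $j$.

For $|M|\le\bar s$, (A.5) also gives $\operatorname{tr}(Q_MG_j)\le K\max_i\|(g_i)_M\|^2\le C$. Choose $C_0\ge10^4K^8C_*$ so large that this bound is at most $\lambda_*\bar s/5$. Condition (i) of Lemma A.2 then holds for every $j$.

By (I), adding one covariate to $\mathcal V$ raises $\hat F$ at resolution $j$ by at most $5\eta_j/2<\lambda_j$. Thus $\mathcal V$ is complete.

**(III) At one resolution every varying coefficient is visible.** In this step, $C'$ may depend on $\kappa,d,\hbar$, but not on $C_1$. We first find $j^*\in\mathcal J$ such that

$$\lambda_{j^*}+\max_k\|b^{(k)}-\Pi^{(j^*)}b^{(k)}\|_m^2\le C'\psi_n(\ell). \tag{A.9}$$

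Put

$$q^*=(L^2n/\sqrt\ell)^{2d/(4r+d)}\in[1,\infty],\quad\text{so that}\quad \psi_n(\ell)=\frac{\ell+\sqrt{\min(q^*,n)\,\ell}}{n}. \tag{A.10}$$

If $L<\infty$, let $j$ be the smallest nonnegative integer with $2^{jd}\ge q^*$. Then $q_j\le C'q^*$. If $q_j\le m$, take $j^*=j$. Taylor's formula bounds the approximation term in (A.9) by $C'L^22^{-2jr}\le C'\sqrt{q^*\ell}/n$, and (A.9) follows.

If $q_j>m$ or $L=\infty$, take $j^*=\infty$. The approximation term then vanishes and $m\le C'\min(q^*,n)$, so (A.9) again holds.

Now let $k\in\mathcal V$. The variables $b_{ik}^2$ are independent, lie in $[0,4\kappa]$, and have mean at least $C_1\psi_n(\ell)\ge C_1\ell/n$. For large $C_1$, the multiplicative Chernoff bound shows that, outside an event of probability $e^{-\ell}/5$,

$$\|b^{(k)}\|_m^2\ge C_1\psi_n(\ell)/2\quad\text{for all }k\in\mathcal V. \tag{A.11}$$

For any $f\in\mathbb R^m$ and any orthogonal projection $\Pi$, we have $f^T\Pi Df=f^TDf-(f-\Pi f)^TDf$. By (2.2) and the Cauchy–Schwarz inequality,

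$$\|\Pi Df\|_m\ge\tfrac1{11}\|f\|_m-\|f-\Pi f\|_m .$$

Apply this to $f=b^{(k)}$, and use (A.7)–(A.9) and (A.11). For $C_1$ large enough,

$$\Delta_{j^*}(\mathcal V,\{k\})\ge cC_1\psi_n(\ell)\ge10^4K^8\lambda_{j^*}\quad\text{for all }k\in\mathcal V .$$

**(IV) Conclusion.** All hypotheses of Lemma A.2 now hold at resolution $j^*$, with $S=\mathcal V$ and $B=\emptyset$. Hence $M_{j^*}=\mathcal V$, and no other set of size at most $|\mathcal V|$ is complete. By (II), $\hat{\mathcal V}=\mathcal V$. The excluded events have total probability at most $3e^{-\ell}/5$. This proves (a).

For (b), let $S=\mathcal V\cup\mathcal C$. The extra condition gives $|\mathcal C|\le\bar s/10$. The vector $\bar\alpha$ is supported on $S$, and $\bar\alpha_k=E\alpha_k(U)$ for $k\in\mathcal C$. Apply Lemma A.4 again, with every $b_i$ equal to $\bar\alpha$. Outside a further event of probability $e^{-\ell}/5$,

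$$(a_k^T\hat\nu-\pi_k\bar\alpha_k)^2\le C\ell/n\quad\text{for all }k.$$

Take $G=\hat G=\hat\nu\hat\nu^T$, $B=\mathcal V$ and $\eta=C_*\ell/n$ in Lemma A.2. Condition (iii) is trivial, and (i) follows as in (II). Since $\Delta(S,\{k\})=(a_k^T\hat\nu)^2$, condition (ii) holds when $C_*$, $C_0$ and $C_1$ are chosen large enough, in that order. Step 2 therefore returns $\mathcal C$. ∎

### A.3. The proof of Theorem 2

We use the standard second moment method with random signs. Fix a nonzero, infinitely differentiable function $\phi$ with compact support in $(0,1)^d$, such that $|\phi|\le1$ and $\int\phi=0$. For an integer $N\ge1$, $q=N^d$ and $\theta^2\le1/4$, let

$$f_\xi(u)=\theta\sum_{l\in\{0,\dots,N-1\}^d}\xi_l\,\phi(Nu-l),\qquad \xi_l\in\{-1,1\}.$$

Consider the model in which $\alpha_k=f_\xi/2$ and all other coefficients vanish. It satisfies A1 and A2, and $\operatorname{Var}\alpha_k(U)=(\theta^2/4)\int\phi^2$. It satisfies A3 if $\theta N^r\le c_\phi L$, where $c_\phi>0$ depends only on $\phi$, $r$ and $d$.

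Let $P_0$ be the law of the data when all coefficients vanish. Let $\mathcal L_k$ be the likelihood ratio of the above model with respect to $P_0$, averaged over uniform signs.

For one observation, the product of the likelihood ratios for $f$ and $f'$ has conditional $P_0$-expectation $\{1-2f(U)f'(U)\}^{-1/2}$ given $U$. We use $(1-2z)^{-1/2}\le1+z+3z^2$ for $|z|\le1/4$, and $\log\cosh z\le\min(|z|,z^2/2)$. These give

$$E_0\mathcal L_k^2\le e^{3n\theta^4}\cosh^q(n\theta^2/q)\le\exp\Big[3n\theta^4+\min\Big\{n\theta^2,\frac{n^2\theta^4}{2q}\Big\}\Big]. \tag{A.12}$$

Let $\bar q=\min(q^*,n)\ge1$, with $q^*$ as in (A.10) for $\ell=\log p$. Consider the two choices

$$N=1,\quad\theta^2=\frac{c'\log p}{n};\qquad\qquad N=\lceil\bar q^{1/d}\rceil,\quad\theta^2=\frac{c'\sqrt{\bar q\log p}}{n}.$$

In both, $\theta^2\le c'$ and $\theta^2N^{2r}\le4^rc'L^2$. For small $c'=c'(r,d)$, both choices therefore satisfy A3 and make (A.12) at most $\sqrt p$. One of them has $\theta^2\ge c'\psi_n(\log p)/2$.

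The events $\{\tilde{\mathcal V}=\{k\}\}$ are disjoint. By the Cauchy–Schwarz inequality, the success probability averaged over $k$ and $\xi$ is

$$\frac1p\sum_kE_0\big[\mathcal L_k\,1\{\tilde{\mathcal V}=\{k\}\}\big]\le\frac1p\Big(\sum_kE_0\mathcal L_k^2\Big)^{1/2}\le p^{-1/4}.$$

This proves (a). For (b), take $f\equiv\theta$ with $\theta^2=c'\log p/n$. Then $E_0\mathcal L_k^2\le\exp(n\theta^2+3n\theta^4)\le\sqrt p$, and the same argument applies. ∎

### A.4. The proof of Theorem 3

We first show that a dense combination of covariates can imitate an unobserved variable. Let $p'\ge p/2\ge4n^2$. Let $\mathbf X$ be an $n\times p'$ standard Gaussian matrix, and let $v\sim N(0,I/p')$ be independent of it. Compare the law of $(\mathbf X,z)$ in two cases:

- *Case 0:* $z=\mathbf Xv$.
- *Case 1:* $z\sim N(0,I_n)$ is independent of $\mathbf X$.

In Case 0, $z$ given $\mathbf X$ is $N(0,\mathbf X\mathbf X^T/p')$. By Bartlett's decomposition and Jensen's inequality, the Kullback–Leibler divergence of Case 0 from Case 1 is

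$$-\frac12E\log\det\frac{\mathbf X\mathbf X^T}{p'}=\frac12\sum_{i=0}^{n-1}E\log\frac{p'}{\chi^2_{p'-i}}\le\frac12\sum_{i=0}^{n-1}\log\frac{p'}{p'-i-2}\le\frac{2n^2}{p'}.$$

Chebyshev's inequality gives $P(\|v\|^2>3)\le1/(2p')$. From now on, condition $v$ on $\|v\|^2\le3$. By Pinsker's inequality, the total variation distance between the two cases is then at most

$$\frac{n}{\sqrt{p'}}+\frac1{2p'}\le\frac{2n}{\sqrt p}. \tag{A.13}$$

The same bound holds for any data generated from $(\mathbf X,z)$ by a common randomization.

For (a) and (b), take $p'=p-1$ and let $\mathbf X$ contain covariates $2,\dots,p$. Let $a(\cdot)$ satisfy $|a|\le1/5$. With independent $\xi_i\sim N(0,1)$, generate the first covariate and the response as

$$X_{i1}=a(U_i)z_i+\sqrt{1-a(U_i)^2}\,\xi_i,\qquad Y_i=z_i/2 .$$

In Case 0, model (1.1) holds given $v$, with $e=0$ and the constant coefficient vector $(0,v^T/2)^T$. The conditional covariance matrix is

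$$\Gamma(u)=T(u)T(u)^T,\qquad T(u)=\begin{pmatrix}\sqrt{1-a(u)^2}&a(u)v^T\\0&I\end{pmatrix}.$$

Since $\|T(u)-I\|\le2/5$, its eigenvalues lie in $[1/4,4]$. Also $\alpha^T\Gamma(u)\alpha=\|v\|^2/4\le1$.

In Case 1, model (1.1) holds with $\alpha=(a/2,0,\dots,0)^T$ and $e_i=\{z_i-a(U_i)X_{i1}\}/2$. Given $U_i$, this error is centered normal with variance at most $1/4$, and it is independent of $X_i\sim N(0,I)$. Thus A1 and A2 hold.

By (A.13), the choice $a\equiv1/5$ proves (a), and the choice $a(u)=u_1/5$ proves (b).

For (c), apply the construction of Section A.3 to the first $\lfloor p/2\rfloor$ covariates, and let $\mathbf X$ contain the others. Write the errors in that construction as $z_i/2$. In Case 1, the average success probability is at most $\lfloor p/2\rfloor^{-1/4}$. In Case 0, the error is zero, the remaining covariates have the constant coefficients $v/2$, and $\|\alpha(u)\|^2\le\theta^2/4+3/4\le1$. The conclusion follows from (A.13), because $\log\lfloor p/2\rfloor\ge\frac12\log p$ for $p\ge8$. ∎
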